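# The Price of Strengthening the SDP Relaxation of AC Power Flows on Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the semidefinite relaxation of AC power flows can be strengthened by constraints derived from voltage magnitude and phase angle difference bounds. Arbitrary auxiliary variables and linear, second-order cone, and semidefinite constraints are allowed, and size is the number of matrix entries added. For voltage bands of width $\Delta$, coming within $\varepsilon\Delta^2$ of the convex hull on all radial networks requires size $\varepsilon^{-1/2}$ per line, and this size suffices, both up to logarithmic factors. The lower bound is unconditional and is proved on stars whose number of lines is polynomial in $1/\varepsilon$. On radial networks of maximum degree three, it holds with exponent $1/4$.

## Nomenclature

| Symbol | Meaning |
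|---|---|
| $N,\ E$ | Buses and lines |
| $V_i=v_ie^{\mathbf i\theta_i}$ | AC voltage |
| $W$ | Hermitian matrix standing for $VV^*$ |
| $v_i^l,\ v_i^u,\ \Delta_i$ | Magnitude bounds and their difference |
| $\theta_{ij}^l,\ \theta_{ij}^u$ | Phase angle difference bounds |
| $\phi_{ij},\ \delta_{ij}$ | Midpoint and half-width of the angle bounds |
| $\mathcal K$ | Convex hull of the feasible matrices $VV^*$ |
| $\mathcal R$ | A strengthened SDP relaxation |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F$ | Operator and Frobenius norms |

## 1 Introduction

The semidefinite programming (SDP) relaxation of the AC power flow equations [2] becomes much stronger when it exploits the bounds on voltage magnitudes and phase angle differences. Coffrin, Hijazi, and Van Hentenryck [9] did so with two lifted nonlinear cuts (LNC) per line and with the envelopes of the Quadratic Convex (QC) relaxation [15]. Together with bound tightening, these additions closed half of the test cases then open. Their appeal is that they cost only a constant number of constraints per line.

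On a single line, the cuts complete the description of the convex hull [8]. Further progress must therefore come from the interaction of several lines. Radial networks look like the most favorable setting, since a linear function can be minimized over their hull efficiently [10]. One might hope that well-chosen liftings would make the error decay very quickly with the size per line.

This paper shows that the best possible decay is quadratic, up to logarithmic factors. For bounds in the ranges (1) below, the paper

1. proves that on a star with $n+1$ lines and voltage bands of width at least $\Delta$, every strengthening of size at most $nk/(4000\ln^2n)$ has error at least $\Delta^2/(400k^2)$, provided that $k$ is large and $n\ge k^{16}$;
2. proves a polynomial lower bound for networks of maximum degree three with a common voltage band;
3. shows that the first bound is tight up to logarithmic factors, by a relaxation of size $O(k\log k)$ per line with error at most $\Delta^2/k^2$ on every radial network whose bands have width at most $\Delta$.

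The lower bounds assume no sparsity or symmetry and allow semidefinite blocks of any order. The dense constraint $W\succeq0$ is not charged. They cover all constraints that, like LNC and QC, are valid for every voltage vector within the bounds.

Section 2 defines the voltage feasibility set, and Section 3 defines strengthenings, their size, and their error. Section 4 proves the lower bounds and relates them to earlier work. Section 5 gives the matching relaxation, and Section 6 concludes.

## 2 The Voltage Feasibility Set

The network $(N,E)$ is a tree throughout. Power balance and line flows are linear in the products $W_{ij}=V_iV_j^*$, and thermal limits are convex in them. The non-convexity of AC Optimal Power Flow (AC-OPF) is thus confined to Model 1, the network version of the single-line set in [9, Model 5].

> **Model 1.** The Voltage Feasibility Set of a Network.
>
> **variables:** $V_i=v_ie^{\mathbf i\theta_i}\quad\forall i\in N$
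>
> **subject to:**
> $$v_i^l\le v_i\le v_i^u\quad\forall i\in N,\qquad\theta_{ij}^l\le\theta_i-\theta_j\le\theta_{ij}^u\quad\forall(i,j)\in E$$

A solution $V$ of Model 1 is called *feasible*, and $\mathcal K$ is the convex hull of the corresponding matrices $VV^*$.

**Operating Bounds.** To obtain absolute constants, we assume per-unit bounds with

$$\tfrac12\le v_i^l<v_i^u\le\tfrac32,\qquad-\tfrac\pi3\le\theta_{ij}^l\le\theta_{ij}^u\le\tfrac\pi3.\tag{1}$$

They may be the output of a bound tightening procedure.

**Linear Estimates of the Magnitude Product.** For each line, define

$$m_{ij}^-(W)=\Re\big(W_{ij}e^{-\mathbf i\theta_{ij}^u}\big),\qquad m_{ij}^+(W)=\Re\big(W_{ij}e^{-\mathbf i\phi_{ij}}\big)/\cos\delta_{ij},$$

and write $m^\pm_{ji}=m^\pm_{ij}$. Every feasible $V$ satisfies

$$m_{ij}^-(VV^*)\le v_iv_j\le m_{ij}^+(VV^*).\tag{2}$$

Both inequalities are tight when $\theta_i-\theta_j=\theta_{ij}^u$. On a tree, the phases can be chosen so that this holds on all lines at once. We fix such a choice and call it the *extreme phases*.

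## 3 Strengthened SDP Relaxations

> **Model 2.** A Strengthened SDP Relaxation.
>
> **variables:** a Hermitian matrix $W$ indexed by $N$, and a real vector $\zeta$
>
> **subject to:**
> $$W\succeq0,\qquad A(W,\zeta)=0,\qquad M_q(W,\zeta)\succeq0\quad(q=1,\dots,Q)$$

In Model 2, the maps $A$ and $M_q$ are affine, and the *block* $M_q$ is real symmetric of order $r_q$. They may involve every entry of $W$ and may depend arbitrarily on the graph and the bounds. Let $\mathcal R$ be the projection of the model onto $W$. The model is a *strengthening* if $\mathcal R\supseteq\mathcal K$.

**Size.** The size of a strengthening is $\sum_qr_q^2$. A linear inequality costs $1$, and a second-order cone of dimension $d$ costs $O(d)$. Variables, equations, and $W\succeq0$ are free. The voltage constraints of the SDP+QC+LNC model of [9] have size $O(|E|)$, once the redundant bounds on entries outside $E$ are removed.

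**Error.** Let $\|W\|_E$ be the largest of the numbers $|W_{ii}|$ for $i\in N$ and $|W_{ij}|$ for $(i,j)\in E$. These are the only entries that appear in AC-OPF. Define

$$\operatorname{err}(\mathcal R)=\sup_{W\in\mathcal R}\ \min_{W'\in\mathcal K}\|W-W'\|_E.$$

The *weight* of an affine function $F(W)=c+\sum_Nc_iW_{ii}+\sum_E\Re(c_{ij}W_{ij})$ is $|F|=\sum|c_i|+\sum|c_{ij}|$. If $F\ge\alpha$ on $\mathcal K$, then

$$\operatorname{err}(\mathcal R)\ge\frac{\alpha-F(W)}{|F|}\qquad\forall W\in\mathcal R.\tag{3}$$

By separation, the error is exactly the largest relaxation gap over objectives of weight one.

## 4 Limits of Strengthening

This section develops a family of valid inequalities and shows that every small strengthening violates one of them. Each inequality assigns $k$ voltage thresholds to $k$ out of $n$ leaves. The key observation is that a block of order $r$ can guard only about $r^2$ of the $nk$ leaf–threshold pairs.

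### 4.1 An Illustrative Example

Let $\Omega=\{0,\dots,k\}\times\{0,1\}^n$. In a point $(x,y)\in\Omega$, the integer $x$ will be the voltage level of a hub, and $y_j=1$ will mean that leaf $j$ is at its lower bound. Let $z^x\in\{0,1\}^k$ be the *staircase* vector, with $z_t^x=1$ exactly when $t\le x$. For a list $J=(j_1,\dots,j_k)$ of distinct leaves, define

$$f_J(x,y)=x^2+\sum_{t=1}^k(2t-1-2x)\,y_{j_t}=\sum_{t:\ y_{j_t}\ne z_t^x}|2t-1-2x|.\tag{4}$$

The second form follows from $\sum_{t\le x}(2x+1-2t)=x^2$. It shows that $0\le f_J\le k^2$ and that $f_J=0$ when $y_J=z^x$.

For $1\le x\le k-1$, let $\tilde z^x$ be $z^x$ with entries $x$ and $x+1$ exchanged. Then $f_J=2$ when $y_J=\tilde z^x$, and

$$(x,\tilde z^x)=(x-1,z^{x-1})-(x,z^x)+(x+1,z^{x+1}).\tag{5}$$

Suppose that $V$ is an affine function of $(x,y)$. Give weight $3/8$ to each point on the right of (5), and weight $-1/8$ to the point on the left. The resulting combination of the matrices $VV^*$ is positive semidefinite, because

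$$(u_1-u_2+u_3)(u_1-u_2+u_3)^*\preceq3(u_1u_1^*+u_2u_2^*+u_3u_3^*).\tag{6}$$

Yet the same combination of the values of $f_J$ is $-1/4$. The goal is to build a similar signed combination that also satisfies every added block.

### 4.2 The Staircase Cut

Consider a star with hub $0$, leaves $1,\dots,n$, and one more leaf $\star$. Suppose that $\Delta_i\ge\Delta>0$ for all buses, and let $h=\Delta/k$. The *test voltage* $V(x,y)$ has the extreme phases and the magnitudes

$$v_0=v_0^l+hx,\qquad v_j=v_j^u-\Delta_jy_j,\qquad v_\star=v_\star^u.$$

It is feasible and affine in $(x,y)$. Given $J$, define the constants

$$b_t=\frac{2h}{\Delta_{j_t}},\qquad\tau_t=v_0^l+\big(t-\tfrac12\big)h,\qquad c_\star=2v_0^l+\sum_tb_tv_{j_t}^u,$$

and the function

$$F_J(W)=W_{00}+(v_0^l)^2-\frac{c_\star}{v_\star^u}\,m_{0\star}^-(W)+\sum_{t=1}^kb_t\left(m_{0j_t}^+(W)+\tau_t\,\frac{(v_{j_t}^u)^2-W_{j_tj_t}}{v_{j_t}^l+v_{j_t}^u}\right).\tag{7}$$

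**Proposition 4.1.** *The staircase cut $F_J\ge0$ is valid for $\mathcal K$ and has weight at most $20$. At the test voltages, $F_J(VV^*)=h^2f_J(x,y)$.*

*Proof.* Let $V$ be feasible, and write $v_0=v_0^l+h\xi$ with $\xi$ real. By (2) and $v_\star\le v_\star^u$,

$$F_J(VV^*)\ge h^2\xi^2+\sum_tb_t\left(v_0(v_{j_t}-v_{j_t}^u)+\tau_t\,\frac{(v_{j_t}^u)^2-v_{j_t}^2}{v_{j_t}^l+v_{j_t}^u}\right),\tag{8}$$

with equality at the test voltages. The $t$-th summand is concave in $v_{j_t}$. It equals $0$ at the upper bound and $2h(\tau_t-v_0)=h^2(2t-1-2\xi)$ at the lower bound. This gives the stated values at the test voltages.

By concavity, there is a set $T\subseteq\{1,\dots,k\}$ for which the right side of (8) is at least

$$h^2\Big(\xi^2+\sum_{t\in T}(2t-1-2\xi)\Big)\ge h^2(\xi-|T|)^2\ge0.$$

Finally, (1) gives $\sum_tb_t\le2$, $c_\star\le6$, and $\tau_t\le3/2$, and $m^+$ has weight at most $2$. Hence $|F_J|\le1+12+2(2+\frac32)=20$. ∎

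### 4.3 The Reach of a Single Block

In this subsection and the next, the network is any tree, and $V(x,y)$ is any affine map that is feasible on $\Omega$. We fix a strengthening and assume

$$k\ge k_0,\qquad n\ge k^{16},\qquad\sum_qr_q^2\le\frac{nk}{4000\ln^2n},\tag{9}$$

where $k_0\ge10$ is an absolute constant determined in Lemma 4.5. Define

$$\gamma=\frac1{16k},\qquad\eta=\frac1{80k^2},\qquad\Lambda=\frac{nk}\gamma,\qquad L=2\ln n.$$

Then $1+(k+1)\Lambda\le e^L$ and $k^2L\le n$.

**Normalization.** For each $(x,y)\in\Omega$, choose $\zeta(x,y)$ such that $(VV^*,\zeta)$ satisfies Model 2. Let $B_q(x,y)\succeq0$ be the value of block $q$ at this solution. For a function $g$ and a signed measure $\lambda$ on $\Omega$, write $g[\lambda]=\sum_p\lambda(p)g(p)$.

Restrict each block to the span of the ranges of its values, and discard blocks that are identically zero. This does not increase the orders or affect whether $B_q[\lambda]\succeq0$.

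Let $\mu$ be a probability measure on $\Omega$ that maximizes $\prod_q\det B_q[\mu]$. The uniform measure makes this product positive, so $Z_q=B_q[\mu]\succ0$. Differentiating its logarithm toward the point mass at $p$ gives

$$\sum_q\operatorname{tr}\big(Z_q^{-1}B_q(p)\big)\le\sum_qr_q\le nk\qquad\forall p\in\Omega.$$

Let $\omega$ be the measure $\omega(p)=2^{-n}+\gamma\mu(p)$, which has mass $k+1+\gamma$. Apply a congruence to each block so that $B_q[\omega]=I$.

We now consider one block, of order $r$, and omit its index. With $\mathbb E$ denoting expectation over uniform $y$,

$$\sum_x\mathbb E\,B(x,y)+\gamma Z=I,\qquad B(x,y)\preceq\Lambda\gamma Z,\qquad\operatorname{tr}B(x,y)\le\Lambda.\tag{10}$$

The last two statements follow from $\operatorname{tr}((\gamma Z)^{-1}B)\le\Lambda$ and $\gamma Z\preceq I$.

**Influence.** For $T\subseteq\{1,\dots,n\}$, define

$$\chi_T(y)=\prod_{j\in T}(2y_j-1),\qquad\hat B_x(T)=\mathbb E\big[\chi_T(y)B(x,y)\big],\qquad\beta(T)=\max_{a\in[-1,1]^{k+1}}\Big\|\sum_xa_x\hat B_x(T)\Big\|.$$

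We write $j$ for the singleton $\{j\}$. The first lemma shows that few leaves influence the block.

**Lemma 4.2.** *For every $\alpha>0$, at most $4Lr/\alpha^2$ leaves satisfy $\beta(j)>\alpha$.*

*Proof.* Let $D$ be the set of these leaves. For each $j\in D$, choose $a_{jx}\in[-1,1]$ and a unit vector $u_j$ with $\sum_xa_{jx}u_j^\top\hat B_x(j)u_j>\alpha$. Set

$$U=\sum_{j\in D}u_ju_j^\top,\qquad Y_x(y)=\sum_{j\in D}a_{jx}\chi_j(y)\,u_ju_j^\top.$$

Then $\sum_x\mathbb E\operatorname{tr}(BY_x)\ge\alpha|D|$. By (10), $\sum_x\mathbb E\operatorname{tr}(BU)\le\operatorname{tr}U=|D|$.

We use the following inequality of Tropp [21, Corollary 3.3]: for a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$,

$$\mathbb E\operatorname{tr}\exp(H+X)\le\operatorname{tr}\exp\big(H+\log\mathbb Ee^X\big).$$

The summands of $\alpha Y_x$ are independent, and each has $\log\mathbb Ee^X=\ln\cosh(\alpha a_{jx})\,u_ju_j^\top\preceq\frac{\alpha^2}2u_ju_j^\top$. Applying the inequality to one summand at a time, and using the monotonicity of $\operatorname{tr}\exp$, gives

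$$\mathbb E\operatorname{tr}\exp\big(\alpha Y_x-\tfrac{\alpha^2}2U\big)\le r.$$

Hence the largest eigenvalue $\kappa_x(y)$ of $\alpha Y_x-\frac{\alpha^2}2U$ satisfies $\mathbb Ee^{\kappa_x}\le r$. Since $B\succeq0$ and $\kappa_x\le L+e^{\kappa_x-L}$, (10) yields

$$\frac{\alpha^2|D|}2\le\sum_x\mathbb E\big[\kappa_x\operatorname{tr}B\big]\le Lr+(k+1)\Lambda e^{-L}r\le2Lr.\qquad∎$$

Next, for $b\in\{0,1\}$, let $P_j(x,b)=\mathbb E[B(x,y)\mid y_j=b]$. Call a threshold $t\in\{1,\dots,k\}$ *regular for $j$* if

$$P_j(t,0)\preceq\gamma Z+\sum_{x<t}P_j(x,0)\qquad\text{and}\qquad P_j(t-1,1)\preceq\gamma Z+\sum_{x\ge t}P_j(x,1).\tag{11}$$

**Lemma 4.3.** *For every leaf $j$, at most $3Lr$ thresholds are not regular.*

*Proof.* The matrices $G_t=\gamma Z+\sum_{x<t}P_j(x,0)$ increase from $G_0=\gamma Z$ to $G_{k+1}$, and $G_{k+1}\preceq e^L\gamma Z$ by (10). If the first condition in (11) fails, then $G_t^{-1/2}P_j(t,0)G_t^{-1/2}$ has an eigenvalue above $1$, so $\det G_{t+1}>2\det G_t$. This happens at most $Lr/\ln2$ times. The same argument with $x$ in decreasing order applies to the second condition, and $2/\ln2<3$. ∎

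The block *guards* the pair $(j,t)$ if $\beta(j)>1/2$ and $t$ is not regular for $j$. By Lemmas 4.2 and 4.3, it guards at most $48L^2r^2$ pairs. By (9), all blocks together guard at most $nk/20$ pairs.

The third lemma controls the joint influence of several leaves.

**Lemma 4.4.** $\sum_TL^{-|T|}\beta(T)^2\le e^2(k+1)^2r^2$.

*Proof.* The hypercontractive inequality [5] states that, for every real function $g$ on $\{0,1\}^n$ and $0\le\rho\le1$,

$$\sum_T\rho^{|T|}\,\mathbb E[\chi_Tg]^2\le\big(\mathbb E|g|^{1+\rho}\big)^{2/(1+\rho)}.$$

Fix $x$, and let $g(y)$ be an entry of $B(x,y)$. Its absolute value is at most the mean of two diagonal entries, so (10) gives $\mathbb E|g|\le1$ and $|g|\le e^L$. For $\rho=1/L$, the right side is therefore at most $e^2$. Sum over all entries and all $x$, and use $\beta(T)^2\le(k+1)\sum_x\|\hat B_x(T)\|_F^2$. ∎

### 4.4 A Point That Satisfies All Blocks

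We first choose the list $J$ so that each block depends appreciably on at most one of its leaves.

**Lemma 4.5.** *There is a list $J$ of $k$ distinct leaves such that*

1. *at most $k/5$ of the pairs $(j_t,t)$ are guarded by some block;*
2. *for every block, there is a leaf $j\in J$ for which the sum of $\beta(T)$ over all $T\subseteq J$ other than $\emptyset$ and $\{j\}$ is at most $2\eta$.*

*Proof.* Choose $J$ uniformly at random. The expected number of guarded pairs $(j_t,t)$ is at most $k/20$, so the first property fails with probability at most $1/4$.

Fix a block, and note that $\Pr[T\subseteq J]\le(k/n)^{|T|}$. By Lemma 4.2, only $O(Lrk^6)$ leaves have $\beta(j)>\eta/k$. The probability that $J$ contains two of them is $O(L^2r^2k^{14}/n^2)$. If it contains at most one, then all singletons but the most influential contribute at most $\eta$ in total.

Now let $X=\sum_{T\subseteq J,\,|T|\ge2}\beta(T)$. Since $\sum_{T\subseteq J}k^{-|T|}\le e$, the Cauchy–Schwarz inequality gives

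$$X^2\le e\sum_{T\subseteq J,\ |T|\ge2}k^{|T|}\beta(T)^2.$$

By Lemma 4.4 and $k^2L\le n$,

$$\mathbb E_JX^2\le e\sum_{|T|\ge2}\Big(\frac{k^2}n\Big)^{|T|}\beta(T)^2\le e^3\Big(\frac{k^2L}n\Big)^2(k+1)^2r^2.$$

Hence $\Pr[X>\eta]=O(L^2r^2k^{10}/n^2)$.

By (9), $\sum_qL^2r_q^2\le nk$. The second property thus fails for some block with probability $O(k^{15}/n)=O(1/k)$. All implied constants are absolute, and we take $k_0$ large enough to make this probability less than $1/2$. ∎

**Proposition 4.6.** *Under (9), there are a list $J$ and a signed measure $\lambda$ on $\Omega$ of total mass one such that $(VV^*)[\lambda]\in\mathcal R$ and $f_J[\lambda]\le-1/20$.*

*Proof.* Take $J$ from Lemma 4.5. Let $\mathcal X$ be the set of $x\in\{1,\dots,k-1\}$ for which no block guards $(j_x,x)$ or $(j_{x+1},x+1)$. Then $|\mathcal X|\ge k-1-2k/5\ge k/2$.

Define two measures in which the leaves outside $J$ are uniformly distributed. The measure $\nu_0$ gives mass one to each $x\in\{0,\dots,k\}$, with $y_J=z^x$. The measure $\nu_1$ gives mass one to each $x\in\mathcal X$, with $y_J=\tilde z^x$. Set

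$$\lambda_0=9\nu_0-\nu_1+4\gamma\mu+10\eta\,\omega.$$

*The SDP constraint.* Apply (5) and (6) for each $x\in\mathcal X$ and each setting of the leaves outside $J$. Every staircase point is used for at most three values of $x$. Hence $(VV^*)[\nu_1]\preceq9(VV^*)[\nu_0]$, and $(VV^*)[\lambda_0]\succeq0$.

*The added blocks.* Fix a block, and let $j=j_t$ be the leaf given by Lemma 4.5. In the expansion

$$\mathbb E[B(x,y)\mid y_J]=\sum_{T\subseteq J}\chi_T(y)\hat B_x(T),$$

the terms $T=\emptyset$ and $T=\{j\}$ add up to $P_j(x,y_j)$. By Lemma 4.5, the matrices $B[\nu_0]$ and $B[\nu_1]$ are therefore within $2\eta$, in operator norm, of

$$H_0=\sum_{x<t}P_j(x,0)+\sum_{x\ge t}P_j(x,1)\qquad\text{and}\qquad H_1=\sum_{x\in\mathcal X}P_j(x,\tilde z_t^x),$$

respectively. We claim that $H_1\preceq4(H_0+\gamma Z)$.

Suppose first that $\beta(j)\le1/2$. By (10),

$$H_0+\gamma Z=I+\sum_x(2z_t^x-1)\hat B_x(j)\succeq\tfrac12I.$$

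Also $H_1\preceq2I$, because $P_j(x,b)\preceq2\,\mathbb EB(x,y)$. The claim follows.

Suppose now that $\beta(j)>1/2$. Every term of $H_1$ is a term of $H_0$, except for $P_j(t,0)$ if $t\in\mathcal X$ and $P_j(t-1,1)$ if $t-1\in\mathcal X$. If either exception occurs, then $(j,t)$ is unguarded, so $t$ is regular for $j$. By (11), the exceptional terms then sum to at most $H_0+2\gamma Z$. Hence $H_1\preceq2(H_0+\gamma Z)$, and the claim follows again.

Since $Z=B[\mu]$ and $I=B[\omega]$, the claim gives

$$B[\nu_1]\preceq4B[\nu_0]+4\gamma B[\mu]+10\eta B[\omega].$$

Thus $B[\lambda_0]\succeq0$ for every block.

*The violation.* The measure $4\gamma\mu+10\eta\omega$ has mass at most $1/(2k)$, and $f_J\le k^2$. Consequently,

$$f_J[\lambda_0]\le0-2|\mathcal X|+k/2\le-k/2.$$

The total mass of $\lambda_0$ lies between $8k$ and $10k$. Divide by it to obtain $\lambda$, so that $f_J[\lambda]\le-1/20$. Because $\lambda$ has mass one and the maps in Model 2 are affine, the pair $((VV^*)[\lambda],\zeta[\lambda])$ satisfies the equations of the model and has block values $B_q[\lambda]\succeq0$. ∎

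### 4.5 Application to Radial Networks

**Theorem 4.7.** *Let $k\ge k_0$ and $n\ge k^{16}$. Consider a star with $n+1$ lines and any bounds that satisfy (1) and $\Delta_i\ge\Delta>0$ for all $i$. Every strengthening of size at most $nk/(4000\ln^2n)$ has*

$$\operatorname{err}(\mathcal R)\ge\frac{\Delta^2}{400k^2}.$$

*Proof.* Apply Proposition 4.6 to the test voltages. By Proposition 4.1, the resulting point $W\in\mathcal R$ has $F_J(W)=h^2f_J[\lambda]\le-h^2/20$. Now use (3) with $\alpha=0$ and $|F_J|\le20$. ∎

A polynomial lower bound remains when the hub is replaced by a binary tree.

**Theorem 4.8.** *Let $k\ge k_0$ and $n=2^d\ge k^{16}$. Consider the complete binary tree with $n$ leaves, with one more leaf attached to its root. Suppose that (1) holds and that all buses have the same magnitude bounds, of width $\Delta$. Every strengthening of size at most $nk/(4000\ln^2n)$ has*

$$\operatorname{err}(\mathcal R)\ge\frac{\Delta^2}{8000\,k^4d^2}.$$

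*Proof.* Call the root $0$ and the extra leaf $\star$. Define the test voltages as before, giving every internal bus the magnitude of the root. Let $p_t$ be the parent of $j_t$, and let $\Gamma_t$ be the set of lines on the path from $0$ to $p_t$.

Obtain $F_J'$ from (7) by replacing $m_{0j_t}^+$ with $m_{p_tj_t}^+-(W_{p_tp_t}-W_{00})/2$ and adding

$$40kd\sum_t\sum_{(a,b)\in\Gamma_t}\big(W_{aa}+W_{bb}-2m_{ab}^-(W)\big).\tag{12}$$

At the test voltages, $F_J'$ still equals $h^2f_J$. Its weight is at most $22+160k^2d^2\le200k^2d^2$.

Let $V$ be feasible, and put $s_t=|v_{p_t}-v_0|$. By (2), the replacement term is at least

$$v_0v_{j_t}+(v_{p_t}-v_0)\Big(v_{j_t}-\frac{v_{p_t}+v_0}2\Big)\ge v_0v_{j_t}-\Delta s_t.$$

Each bracket in (12) is at least $(v_a-v_b)^2$. As $|\Gamma_t|\le d$, the Cauchy–Schwarz inequality shows that (12) is at least $40k\sum_ts_t^2$. The right side of (8) is non-negative and $b_t=2/k$, so

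$$F_J'(VV^*)\ge\sum_t\Big(40k\,s_t^2-\frac{2\Delta}ks_t\Big)\ge-\frac{h^2}{40}.$$

Proposition 4.6 gives a list $J$ and a point $W\in\mathcal R$ with $F_J'(W)\le-h^2/20$. The result follows from (3). ∎

### 4.6 Connections to Previous Work

Chen, Atamtürk, and Oren [8] found the lifted nonlinear cuts independently and proved that, with the SDP constraint and the bounds, they give the hull of one line. Khajavirad [16] gives exact SDP formulations for classes of sparse box-constrained quadratic programs, of polynomial size under conditions on treewidth and degree. Zhang and Wang [22] study the limits of adding linear cuts to the SDP relaxation of submodular box-constrained programs. Theorems 4.7 and 4.8 allow auxiliary variables and new semidefinite blocks as well, and they hold on trees. We know of no earlier superlinear size bound for approximating $\mathcal K$ on radial networks.

Bienstock and Muñoz [4] approximate AC-OPF on networks of bounded treewidth by linear programs of size polynomial in $1/\varepsilon$. They argue from NP-hardness that this dependence cannot in general be made polylogarithmic, and AC feasibility is indeed NP-hard on stars [19]. That reasoning does not apply to $\mathcal K$. Once the angles are optimized line by line, a linear objective over $\mathcal K$ on the entries used in AC-OPF becomes a box-constrained quadratic program on a tree. Del Pia and Khajavirad [10] solve such programs with $O(|N|^2)$ arithmetic operations.

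The proof borrows several ideas. Planting an inequality on a random set of coordinates comes from Chan, Lee, Raghavendra, and Steurer [7] and its semidefinite successor [18]. Formulations with small blocks are studied in [12, 20]. The normalization is the optimal design argument of Kiefer and Wolfowitz [17], used much like the rescaling in [6].

Lemma 4.3 is a robust form of the triangular-pattern bound on semidefinite rank [14], proved by the determinant doubling familiar from linear bandits [1]. The count of guarded pairs parallels the bound on fooling sets by the square of the rank [11]. The new step is to make that count survive approximation for blocks of arbitrary order, with only logarithmic loss.

## 5 A Matching Relaxation

This section shows that the exponent in Theorem 4.7 cannot be improved. The construction discretizes the magnitudes, in the spirit of [4], and uses the comparator constraints of Goemans [13] to avoid $k^2$ variables per line.

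### 5.1 The Grid Relaxation

Let $k\ge2$, $h_i=\Delta_i/k$, $h=\max_ih_i$, and $g_{is}=v_i^l+sh_i$ for $0\le s\le k$. For $a,b\in\mathbb R^k$, define $\Psi(a,b)=\sum_{s,t}\min(a_s,b_t)$.

> **Model 3.** The Grid Relaxation.
>
> **variables:** $W\succeq0$; $\ a_i\in\mathbb R^k$ for $i\in N$; $\ c_{ij},\hat m_{ij},m_{ij}$ for $(i,j)\in E$
>
> **subject to,** for every bus and every line:
> $$1\ge a_{i1}\ge\dots\ge a_{ik}\ge0,\qquad W_{ii}=g_{i0}^2+\sum_{s=1}^k(g_{is}^2-g_{i,s-1}^2)\,a_{is}\tag{13a}$$
> $$k\sum_sa_{is}-\Psi(a_i,\mathbf 1-a_j)\le c_{ij}\le\Psi(a_i,a_j)\tag{13b}$$
> $$\hat m_{ij}=v_i^lv_j^l+v_j^lh_i\sum_sa_{is}+v_i^lh_j\sum_ta_{jt}+h_ih_jc_{ij}\tag{13c}$$
> $$\hat m_{ij}\le m_{ij}\le\hat m_{ij}+h^2,\qquad|W_{ij}|\le m_{ij}\le m_{ij}^+(W)\tag{13d}$$

**Lemma 5.1.** *For sorted lists $a,b\in\mathbb R^k$, the condition $c\le\Psi(a,b)$ is the projection of a system of $O(k\log k)$ linear constraints.*

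Appendix A contains the proof. The lemma applies to both sides of (13b), after reversing the list $\mathbf 1-a_j$.

**Theorem 5.2.** *On every radial network whose bounds satisfy (1) and $\Delta_i\le\Delta$ for all $i$, Model 3 is a strengthening of size $O(|E|\,k\log k)$ with error at most $\Delta^2/k^2$.*

*Proof.* The size follows from Lemma 5.1. We first show that (13a)–(13c) describe exactly the moments $W_{ii}=\mathbb E\hat v_i^2$ and $\hat m_{ij}=\mathbb E\hat v_i\hat v_j$ of random magnitudes $\hat v$ on the grid.

Given $\hat v$, set $a_{is}=\Pr[\hat v_i\ge g_{is}]$ and $c_{ij}=\sum_{s,t}\Pr[\hat v_i\ge g_{is},\,\hat v_j\ge g_{jt}]$. Each joint probability lies between $a_{is}-\min(a_{is},1-a_{jt})$ and $\min(a_{is},a_{jt})$, which gives (13b).

Conversely, each $a_i$ defines a distribution on the grid. Coupling two of these distributions in the same order attains the upper bound in (13b), and coupling them in opposite orders attains the lower bound. A mixture attains $c_{ij}$. Since the network is a tree, the couplings on the lines extend to a joint distribution.

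*Validity.* Let $V$ be feasible. Round each $v_i$ independently to the ends $g<g'$ of its grid interval, so that $\mathbb E\hat v_i^2=v_i^2$. Then

$$v_i-\mathbb E\hat v_i=\frac{(v_i-g)(g'-v_i)}{g+g'}\in\big[0,h^2/4\big].$$

Hence $0\le v_iv_j-\hat m_{ij}\le3h^2/4$. By (2), the choice $m_{ij}=v_iv_j$ satisfies (13d). By convexity, $\mathcal R\supseteq\mathcal K$.

*Error.* Take a solution of Model 3 and corresponding magnitudes $\hat v$. By (13d), $W_{ij}/m_{ij}$ lies in the convex hull of the arc $\{e^{\mathbf i\theta}:\theta_{ij}^l\le\theta\le\theta_{ij}^u\}$. Choose admissible random angle differences, independent of $\hat v$, with $\mathbb Ee^{\mathbf i\theta_{ij}}=W_{ij}/m_{ij}$.

On a tree, these define a random feasible vector $\hat V$. The matrix $W'=\mathbb E\hat V\hat V^*\in\mathcal K$ has $W_{ii}'=W_{ii}$ and $W_{ij}'=\hat m_{ij}W_{ij}/m_{ij}$. Thus $|W_{ij}-W_{ij}'|\le m_{ij}-\hat m_{ij}\le h^2$. ∎

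### 5.2 Impact on Model Size

Fix bounds that satisfy (1) and are common to all buses and lines, with a voltage band of width $\Delta$. Let $s(\varepsilon)$ be the least $s$ such that every radial network has a strengthening of size at most $s|E|$ and error at most $\varepsilon\Delta^2$. Define $s_3(\varepsilon)$ in the same way for radial networks of maximum degree three.

**Corollary 5.3.** *There are absolute constants $c,C>0$ such that, for all sufficiently small $\varepsilon$,*

$$\frac{c\,\varepsilon^{-1/2}}{\ln^2(1/\varepsilon)}\le s(\varepsilon)\le C\varepsilon^{-1/2}\ln(1/\varepsilon),\qquad s_3(\varepsilon)\ge\frac{c\,\varepsilon^{-1/4}}{\ln^{5/2}(1/\varepsilon)}.$$

*Proof.* The upper bound is Theorem 5.2 with $k=\lceil\varepsilon^{-1/2}\rceil$. For the first lower bound, apply Theorem 4.7 with $n=k^{16}$ and the largest $k$ such that $400k^2\varepsilon<1$. For the second, apply Theorem 4.8 with $d=\lceil16\log_2k\rceil$ and the largest $k$ such that $8000k^4d^2\varepsilon<1$. Both networks have at most $2n$ lines. ∎

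## 6 Conclusion

The lifted nonlinear cuts are one point on a trade-off between size and accuracy, which this paper determines for radial networks up to logarithmic factors. In the worst case, the error falls as the inverse square of the size per line. Linear constraints and one second-order cone per line attain this rate, and semidefinite blocks of any order cannot improve its exponent.

The lower bounds are asymptotic and use very large networks, so they do not predict the gaps on existing test cases. They do not restrict formulations of size quadratic in the number of lines. Nor do they cover cuts that use loads, thermal limits, or costs, except through the bounds that these data imply. Determining the exponent for networks of maximum degree three, which lies between $1/4$ and $1/2$, remains open.

## Appendix A. Proof of Lemma 5.1

Let $a$ and $b$ be non-increasing, and let $o_1\ge\dots\ge o_{2k}$ be their merged list. Summing the minimum over all pairs of entries, and removing the pairs within each list, gives

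$$\Psi(a,b)=\sum_{p=1}^{2k}(p-1)\,o_p-\sum_{s=1}^k(s-1)(a_s+b_s).\tag{14}$$

Batcher's network [3] merges any two sorted lists of length $k$ with a fixed sequence of $O(k\log k)$ comparators. Following [13], replace each comparator, with inputs $u,u'$ and with low and high outputs $w,w'$, by the constraints

$$w+w'=u+u',\qquad w\le u,\qquad w\le u'.$$

Let $\tilde o$ be the outputs of this relaxed network. Require $c$ to be at most the right side of (14), with $\tilde o$ in place of $o$. Exact comparators give $\tilde o=o$, so every $c\le\Psi(a,b)$ is allowed.

Conversely, take any solution and any $1\le q<2k$. Mark the $2k-q$ smallest inputs, breaking ties so that the marks form a suffix of each list. A comparator with one marked input passes the mark to its low output, and a comparator with two marked inputs marks both outputs. The sum of the marked values never increases.

The marks move like the zeros of two sorted binary lists, so they end at positions $q+1,\dots,2k$. Hence $\sum_{p>q}\tilde o_p\le\sum_{p>q}o_p$. Summing over $q$ gives $\sum_p(p-1)\tilde o_p\le\sum_p(p-1)o_p$, and therefore $c\le\Psi(a,b)$. ∎
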